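\documentclass[a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\AF}{\mathrm{AF}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\su}{\mathit{su}}
\newcommand{\st}{\mathit{st}}
\newcommand{\BADFsu}{\mathrm{BADF}^{\su}}
\newcommand{\tvt}{\mathbf{t}}
\newcommand{\tvf}{\mathbf{f}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\gap}{gap}

\title{On the Distances in the Expressiveness Hierarchy of Argumentation
Frameworks, Normal Logic Programs and Abstract Dialectical Frameworks}
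\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under two-valued semantics, argumentation frameworks, normal logic programs and
abstract dialectical frameworks (ADFs) are known to form a strict expressiveness
hierarchy with four levels. We determine how far apart these levels are.
Over $n$ atoms, bipolar ADFs have $2^{\Theta(2^n\sqrt{\log n/n})}$ different
sets of supported models, so almost no model set is bipolarly realisable.
For each of the six pairs of levels we then find, at least up to a constant
factor, the worst-case number of auxiliary atoms that the lower level needs to
express the higher one, where auxiliary atoms are projected away. This number is
logarithmic for three pairs and exponential for the other three. For expressing
the stable models of logic programs by stable extensions of argumentation
frameworks, it is asymptotic to $\binom{n}{\lfloor n/2\rfloor}^{1/2}$.
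\end{abstract}

\section{Introduction}

Suppose that one knowledge representation language is strictly less expressive
than another. How much do we lose by choosing it? A separating example cannot
tell us. The weaker language may miss a handful of model sets or nearly all of
them, and the defect may disappear after adding one atom or persist until
exponentially many have been added.

We study these questions for argumentation frameworks (AFs) \citep{dung95},
normal logic programs (LPs), abstract dialectical frameworks (ADFs) and their
bipolar subclass (BADFs) \citep{brewka10}, and propositional logic (PL).
\citet{strass14} compared the model sets that these languages realise over a
fixed vocabulary. With $\su$ for supported and $\st$ for stable models, his main
result is the hierarchy
\begin{equation}\label{eq:hierarchy}
\AF \;<\; \mathrm{BADF}^{\st}\cong\mathrm{ADF}^{\st}\cong\mathrm{LP}^{\st}
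\;<\; \BADFsu \;<\; \mathrm{ADF}^{\su}\cong\mathrm{LP}^{\su}\cong\PL .
\end{equation}
Each strict inequality is witnessed by an example with at most three atoms.
We replace the inequalities by asymptotic estimates for vocabularies of $n$
atoms. Let
\[
s_n=\binom{n}{\lfloor n/2\rfloor}\sim 2^n\sqrt{\frac{2}{\pi n}}
\qquad\text{and}\qquad
b_n=2^n\sqrt{\frac{8\ln n}{n}} .
\]
Our results, collected in Theorem~\ref{thm:main}, are as follows. Numbers of
auxiliary atoms refer to the worst case, and these atoms are deleted from the
models before model sets are compared.
\begin{itemize}
\item The binary logarithm of the number of supported-model sets of BADFs lies
between $(1/e-o(1))\,b_n$ and $(1+o(1))\,b_n$.
\item AFs need $(1+o(1))\sqrt{s_n}$ auxiliary arguments to reach the second
level of \eqref{eq:hierarchy}, $\Theta(\sqrt{b_n})$ to reach the third, and
$2^{n/2}\pm O(n^2)$ to reach the fourth.
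\item Among the upper three levels, $\Theta(\log n)$ auxiliary atoms are
necessary and sufficient to reach any higher level from any lower one.
\end{itemize}

The closest earlier work is the journal version of the hierarchy theorem
\citep{strass15}. It shows that the hierarchy collapses when a linear number of
new atoms is allowed. That number is linear in the size of the formula to be
translated, which may be exponential in $n$; we ask for the optimal number in
terms of $n$ itself. Realisability under projection was considered for AFs by
\citet{dyrkolbotn14}. It differs from the setting of \citet{dunne15}, where new
arguments must be rejected in all extensions. \citet{linsbichler16} gave an
algorithmic characterisation of realisability that includes BADFs, and
\citet{baumann17} counted bipolar acceptance conditions. Counting BADFs does not
bound the number of their model sets, however: there are at least $2^{ns_n}$
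BADFs, far more than there are sets of interpretations. To our knowledge, the
growth of that number has not been determined before.

Several of our tools come from the theory of Boolean functions.
\citet{kane14} bounded the average sensitivity of a union of unate functions and
showed with random half-spaces that his bound is tight; see also
\citet{odonnell19}. We combine a variant of his inequality with a greedy
encoding in the manner of \citet{kleitman82}, and we adapt his random
construction. For AFs we use the local coding principle of \citet{lupanov65};
for monotone functions and circuits of bounded fan-in, the analogous synthesis
problem was treated by \citet{pippenger78}. The order of magnitude $2^{n/2}$ for
arbitrary model sets already follows from the circuits of \citet{dancik96}.
What we add in that case is the optimal constant $1$. It is obtained with attack
cycles, and is smaller than the optimal constant $\sqrt2$ for acyclic circuits
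of generalised conjunctions \citep{sergeev20}. The logarithmic upper bounds are
an easy application of the code of \citet{berger61}.

The next section defines our two measures of distance. We then treat supported
semantics, stable semantics and their combination in turn, and close with the
questions that remain open.

\section{Background}

Throughout, $A$ is a vocabulary of $n\geq1$ atoms, and an interpretation is
identified with the set $M\subseteq A$ of its true atoms. We write $\log$ for
the binary logarithm and $\sd$ for symmetric difference. Asymptotic notation
refers to $n\to\infty$ and is uniform in all other objects. For a language $L$
with a fixed semantics, $\Sigma_L(A)$ is the collection of all $X\subseteq2^A$
that are the model set of some knowledge base of $L$ over $A$.

\begin{definition}
The \emph{capacity} of $L$ is $\capa_n(L)=\log|\Sigma_L(A)|$.
The language $L$ \emph{realises $X\subseteq2^A$ with $k$ auxiliary atoms} iff
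there are a set $H$ of $k$ new atoms and a $Y\in\Sigma_L(A\cup H)$ with
$X=\{M\cap A\mid M\in Y\}$. The number $\gap_n(L_1\to L_2)$ is the least $k$
such that $L_2$ realises every $X\in\Sigma_{L_1}(A)$ with at most $k$ auxiliary
atoms.
\end{definition}

In all realisations that we construct, the projection from $Y$ to $X$ is a
bijection. Our lower bounds do not assume this, so the results hold whether or
not it is required.

\subsection{Argumentation Frameworks}

An AF is a directed graph whose vertices are called arguments and whose edges
are called attacks. A set $S$ of arguments is a \emph{stable extension} iff
every argument $x$ satisfies
\begin{equation}\label{eq:stable}
x\in S \quad\text{iff}\quad \text{no attacker of $x$ is in $S$.}
\end{equation}
The vocabulary of an AF is its set of arguments, and its models are its stable
extensions.

\subsection{Abstract Dialectical Frameworks}

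An ADF $D$ over $A$ gives each $a\in A$ an acceptance condition
$C_a:2^A\to\{\tvt,\tvf\}$. The set $\su(D)$ of \emph{supported models} consists
of those $M$ with $M=\{a\in A\mid C_a(M)=\tvt\}$. An atom $b$ \emph{supports}
$a$ iff adding $b$ to an interpretation never changes $C_a$ from $\tvt$ to
$\tvf$, and \emph{attacks} $a$ iff it never changes $C_a$ from $\tvf$ to $\tvt$.
The ADF is \emph{bipolar} iff for all $a,b\in A$ at least one of the two holds.
An atom on which $C_a$ does not depend does both, so we need no explicit set of
links.

\subsection{The known hierarchy}

We use the following facts behind \eqref{eq:hierarchy}
\citep{strass14,strass15}; for LPs see also \citet{eiter13}. Under stable
semantics, each of LPs, ADFs and BADFs realises exactly the
$\subseteq$-antichains. We write $\ST$ for any of these three languages, and
need nothing else about them. Every antichain is also the set of supported
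models of a BADF. The languages of the top level, for which we write $\PL$,
realise all subsets of $2^A$.

Hence $\capa_n(\PL)=2^n$, and $\capa_n(\ST)=(1+o(1))\,s_n$ by the theorem of
\citet{kleitman69} on the number of antichains. Counting attack relations gives
$\capa_n(\AF)\leq n^2$.

\section{Quantitative Expressiveness}

We first find a short description for the model sets of BADFs. It yields their
number, and will afterwards also be the basis of our constructions of AFs.

\subsection{Supported semantics}

Two interpretations are \emph{neighbours} iff they differ in one atom. For
$W\subseteq2^A$, let $\partial W$ be the set of unordered pairs of neighbours
with exactly one member in $W$. A \emph{step from $M$ towards $Z$} is a
neighbour $M\sd\{a\}$ with $a\in M\sd Z$. A set $K\subseteq2^A$, possibly empty,
is a \emph{cone with apex $Z$} iff it contains all steps from its members
towards $Z$. In other words, cones are the model sets of unate functions.

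\begin{lemma}\label{lem:cones}
For each BADF $D$ over $A$, the set $2^A\setminus\su(D)$ is a union of $2n$
cones.
\end{lemma}
\begin{proof}
Fix $a\in A$ and let $Z$ be the set of its supporters. All other atoms attack
$a$. So $C_a^{-1}(\tvt)$ is a cone with apex $Z$, and $C_a^{-1}(\tvf)$ is a cone
with apex $A\setminus Z$. It follows that
\[
\{M\mid a\notin M,\ C_a(M)=\tvt\}\qquad\text{and}\qquad
\{M\mid a\in M,\ C_a(M)=\tvf\}
\]
are cones with apexes $Z\setminus\{a\}$ and $(A\setminus Z)\cup\{a\}$. Their
union over all $a$ is the set of non-models.
\end{proof}

For apexes $Z_1,\dots,Z_m$, define
\[
h_j(M)=n-2|M\sd Z_j|,\qquad
\eta=\sum_{M\subseteq A}\max\{0,h_1(M),\dots,h_m(M)\}.
\]

\begin{lemma}\label{lem:eta}
We have $\eta\leq2^n\sqrt{2n\ln(m+1)}$. If $m=1$, then
$\eta=\lceil n/2\rceil s_n$.
\end{lemma}
\begin{proof}
For uniformly random $M$, each $h_j(M)$ is a sum of $n$ independent random
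signs. Thus $e^{\theta h_j(M)}$ has expectation
$(\cosh\theta)^n\leq e^{\theta^2n/2}$. Jensen's inequality gives
$e^{\theta\eta/2^n}\leq(m+1)e^{\theta^2n/2}$ for $\theta>0$, and we take
$\theta=\sqrt{2\ln(m+1)/n}$. For $m=1$, the sum
\[
\eta=\sum_{i<n/2}(n-2i)\binom ni
=\sum_{i<n/2}\left((i+1)\binom n{i+1}-i\binom ni\right)
\]
telescopes to $\lceil n/2\rceil s_n$.
\end{proof}

Now let $K=K_1\cup\dots\cup K_m$, where $K_j$ is a cone with apex $Z_j$. For
$M\in K$, let $j(M)$ be the least $j$ with $M\in K_j$, and draw an \emph{arrow}
from $M$ to each of its steps towards $Z_{j(M)}$. All arrows end in $K$. The
case $W=K$ of the next lemma gives the bound of \citet[Proposition~3]{kane14}.
We will also need it for sets $W$ that only approximate $K$.

\begin{lemma}\label{lem:boundary}
Let $W\subseteq K$, and let $\alpha$ be the number of arrows from $W$ to
$K\setminus W$. Then $|\partial W|\leq\eta+2\alpha$.
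\end{lemma}
\begin{proof}
An arrow from $M$ to $N$ implies $j(N)\leq j(M)$. If there were also an arrow
from $N$ to $M$, the two indices would be equal, and each of $M,N$ would be
closer to the same apex than the other. So each pair of neighbours carries at
most one arrow. The number $\beta$ of pairs of neighbours inside $W$ is
therefore at least $\sum_{M\in W}|M\sd Z_{j(M)}|-\alpha$. Consequently
\[
|\partial W|=n|W|-2\beta\leq\sum_{M\in W}h_{j(M)}(M)+2\alpha\leq\eta+2\alpha.
\qedhere
\]
\end{proof}

A set and its complement have the same boundary. The three lemmas thus show that
$|\partial\,\su(D)|\leq2^n\sqrt{2n\ln(2n+1)}$ for every BADF $D$. This is a
necessary condition for realisability of the kind asked for by
\citet{strass14}, and it remains useful in the presence of auxiliary atoms.

\begin{theorem}\label{thm:parity}
If $\BADFsu$ realises $\{M\subseteq A\mid |M|\text{ is even}\}$ with $k$
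auxiliary atoms, then
\[
4^k\geq\frac{n}{8\ln(2n+2k+1)} .
\]
\end{theorem}
\begin{proof}
Let $D$ be a realising BADF over $A\cup H$. For $G\subseteq H$, put
$Y_G=\{M\subseteq A\mid M\cup G\in\su(D)\}$. Fixing the atoms of $H$ turns a
cone with apex $Z$ into a cone with apex $Z\cap A$. By Lemma~\ref{lem:cones},
the set $2^A\setminus Y_G$ is hence a union of $2(n+k)$ cones. All members of
$Y_G$ have even size, so no two are neighbours. Lemmas~\ref{lem:eta}
and~\ref{lem:boundary} give
\[
n|Y_G|=|\partial Y_G|\leq2^n\sqrt{2n\ln(2n+2k+1)} .
\]
The $2^k$ sets $Y_G$ cover $2^{n-1}$ interpretations, and the claim follows by
summing over $G$.
\end{proof}

A small boundary alone is too weak for counting. A random set of density
$\sqrt{\log n/n}$ has a boundary of the order permitted above, and there are
$2^{\Theta(b_n\log n)}$ sets of that density. We save the extra logarithm by
showing that a small sample determines a union of cones on all but a few
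interpretations, and also determines which interpretations these are.

\begin{definition}\label{def:sample}
Fix apexes $Z_1,\dots,Z_m$ and put $\Delta=n^{2/3}$. A \emph{sample} is a set
$P\subseteq2^A\times\{1,\dots,m\}$. Let $P_0$ be the set of its first
components.
\begin{itemize}
\item $W(P)$ consists of $P_0$ and, for each $(M,j)\in P$, all steps from $M$
towards $Z_j$.
\item $F(P)$ consists of those $M\notin W(P)$ such that, for some $j$, fewer
than $\Delta$ steps from $M$ towards $Z_j$ lie outside $W(P)$.
\item $E(P)=P_0\cup F(P)$ is the set of \emph{exceptional} interpretations.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:sample}
Let $K$ be a union of $m\leq2n$ cones with apexes $Z_1,\dots,Z_m$. For large
$n$, there is a sample $P$ with $W(P)\subseteq K\subseteq W(P)\cup F(P)$ and
\[
|P|=O(2^nn^{-2/3}\log n),\qquad
|E(P)|\leq(2+o(1))\frac{\eta}{n}+o\!\left(\frac{2^n}{\sqrt n}\right).
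\]
\end{lemma}
\begin{proof}
To \emph{select} $M\in K$ means to add $(M,j(M))$ to $P$. This puts $M$ and the
ends of its arrows into $W(P)$, so $W(P)\subseteq K$ holds throughout. We start
with $P=\emptyset$ and proceed in two stages.
\begin{enumerate}
\item Select each member of $K$ independently with probability
$\rho=2\ln n/\Delta$. A member with at least $\Delta$ incoming arrows stays
outside $W(P)$ with probability at most $(1-\rho)^\Delta\leq n^{-2}$. Select all
members to which this happens as well. The expected size of $P$ is at most
$2^n(\rho+n^{-2})$, and we fix an outcome of at most this size.
\item As long as some $M\in K$ has at least $\Delta$ arrows ending outside
$W(P)$, select it. Each selection enlarges $W(P)$ by at least $\Delta$, so there
are at most $2^n/\Delta$ of them.
\end{enumerate}
The final sample has the stated size. Write $W=W(P)$ and $F=F(P)$, and let
$M\in K\setminus W$. By the second stage, $j(M)$ witnesses $M\in F$. By the
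first stage, $M$ has fewer than $\Delta$ incoming arrows. Thus
$K\subseteq W\cup F$, and Lemma~\ref{lem:boundary} yields
\[
|\partial W|\leq\eta+2\Delta|F| .
\]
Let $V$ be the set of all $M$ with $|M\sd Z_j|<n/2-\Delta$ for some $j$. By
Hoeffding's inequality, $|V|\leq2n\cdot2^n\exp(-2n^{1/3})$. Each member of
$F\setminus V$ lies outside $W$ and has at least $n/2-2\Delta$ neighbours in
$W$. Hence $(|F|-|V|)(n/2-2\Delta)\leq|\partial W|$, and together we obtain
\[
|F|\,(n/2-4\Delta)\leq\eta+n|V|/2 .
\]
Since $\Delta=o(n)$ and both $|V|$ and $|P|$ are $o(2^n/\sqrt n)$, the bound on
$|E(P)|$ follows.
\end{proof}

We apply this to the non-models of a BADF, with $m=2n$. Lemma~\ref{lem:eta} then
gives $2\eta/n\leq(1+o(1))\,b_n$.

\begin{corollary}\label{cor:description}
For large $n$ and each $X\in\Sigma_{\BADFsu}(A)$, there are $2n$ apexes and a
sample $P$ of size $O(2^nn^{-2/3}\log n)$ with $|E(P)|\leq(1+o(1))\,b_n$, such
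that every $M\notin E(P)$ satisfies: $M\in X$ iff $M\notin W(P)$.
\end{corollary}

We can now count the model sets of bipolar ADFs.

\begin{theorem}\label{thm:count}
$(1/e-o(1))\,b_n\leq\capa_n(\BADFsu)\leq(1+o(1))\,b_n$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} By Corollary~\ref{cor:description}, a model set $X$ is
determined by the apexes, the sample $P$ and the set $X\cap E(P)$. The apexes
take $2n^2$ bits. The sample is a subset of size at most
$t=\Theta(2^nn^{-2/3}\log n)$ of a set of size $2n2^n$. There are at most
$(2en2^n/t)^t$ such subsets, so $O(t\log n)=o(b_n)$ bits suffice for $P$. These
data determine $E(P)$, and $X\cap E(P)$ takes at most $(1+o(1))\,b_n$ further
bits.

\emph{Lower bound.} Let $n$ be large, and put
\[
p_r=2^{-(n-1)}\binom{n-1}{r},\qquad q_r=\sum_{i\leq r}p_i,\qquad
x_r=\frac{n-1-2r}{\sqrt{n-1}} .
\]
Let $\phi$ be the standard normal density. If $x_r\to\infty$ and
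$x_r=o(n^{1/6})$, then $p_r\sim2\phi(x_r)/\sqrt n$ and $q_r\sim\phi(x_r)/x_r$
\citep[Chapter~VII]{feller68}. Take the largest $r$ with $q_r\leq2/n$. The
second estimate gives $x_r\sim\sqrt{2\ln n}$. Since $p_{r+1}=o(q_{r+1})$ and
$q_{r+1}>2/n$, we get
\begin{equation}\label{eq:pq}
q_r\sim\frac2n\qquad\text{and}\qquad
\frac{np_r}{2}\sim\frac{p_r}{q_r}\sim\frac{2x_r}{\sqrt n}
\sim\sqrt{\frac{8\ln n}{n}} .
\end{equation}

For each $a\in A$, choose $Z_a\subseteq A\setminus\{a\}$ uniformly and
independently. Define
\[
B_a=\{M\subseteq A\setminus\{a\}\mid|M\sd Z_a|\leq r\},\qquad
S_a=\{M\in B_a\mid|M\sd Z_a|=r\}.
\]
Let $U$ consist of those $M$ that lie in some $S_a$ and in no $B_c$ with
$c\neq a$. An interpretation with $i$ false atoms belongs to $U$ with
probability $ip_r(1-q_r)^{i-1}$. By \eqref{eq:pq}, the expected size of $U$ is
\[
\sum_{i=1}^n\binom ni\,ip_r(1-q_r)^{i-1}
=2^n\,\frac{np_r}{2}\left(1-\frac{q_r}{2}\right)^{n-1}\sim\frac{b_n}{e}.
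\]
Fix a choice of the $Z_a$ for which $|U|$ is at least its expectation.

For an arbitrary $Y\subseteq U$, let $K_a=(B_a\setminus S_a)\cup(Y\cap S_a)$.
This is a cone with apex $Z_a$, because all steps from $B_a$ towards $Z_a$ lie
in $B_a\setminus S_a$. Define the ADF $D_Y$ by
\[
C_a(M)=\tvt\quad\text{iff}\quad a\in M\text{ or }M\in K_a .
\]
The atoms in $Z_a\cup\{a\}$ support $a$ and all others attack $a$, so $D_Y$ is
bipolar. No member of $K_a$ contains $a$, whence the non-models of $D_Y$ are
exactly the members of $\bigcup_aK_a$. By the definition of $U$, this gives
$U\setminus\su(D_Y)=Y$. We have found $2^{|U|}$ different model sets.
\end{proof}

In particular, the fraction of bipolarly realisable model sets is
$2^{-(1-o(1))2^n}$. On the other hand, the capacity of BADFs under supported
semantics exceeds that under stable semantics by an unbounded factor, namely
$\Theta(\sqrt{\log n})$.

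\subsection{Stable semantics}

We turn to the distance between AFs and the other languages. The lower bounds
come from counting.

\begin{proposition}\label{prop:aflower}
For each language $L$, we have $\gap_n(L\to\AF)\geq\sqrt{\capa_n(L)}-n$.
\end{proposition}
\begin{proof}
Adding isolated auxiliary arguments does not change the realised set. So all
sets realised with at most $k$ auxiliary arguments are realised by AFs on one
fixed set of $n+k$ arguments. There are $2^{(n+k)^2}$ such AFs.
\end{proof}

To match this bound, almost every ordered pair of arguments must store one bit of
the model set. Our AFs therefore consist of a large table, whose entries are
attacks, and a small circuit that computes which entry to consult.

A \emph{circuit} is acyclic and consists of NOR gates of unbounded fan-in. By
keeping the negation of every input and gate available, we can also use NOT and
unbounded AND and OR gates, at the cost of a constant factor and one gate per
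input. A circuit becomes part of an AF when each gate is made an argument that
is attacked by its inputs. Condition \eqref{eq:stable} then says precisely that
the gate has the correct value.

\begin{lemma}\label{lem:table}
Let $\nu\geq2$ and $T\subseteq\{0,\dots,\nu-1\}$. Suppose that a circuit with
$g$ gates computes a function $\Gamma:2^A\to\{0,\dots,\nu-1\}$ in binary. Then
an AF realises $\Gamma^{-1}(T)$ with at most $\sqrt\nu+g+n+O(\log^2\nu)$
auxiliary arguments.
\end{lemma}
\begin{proof}
Let $k=\lceil\sqrt\nu\rceil+1$ and $\ell=\lceil\log k\rceil$. Write a number
$y<\nu$ as $u(k-1)+v'$ with $0\leq v'<k-1$. Put $v=v'$ if $v'<u$, and $v=v'+1$
otherwise. Then $\pi(y)=(u,v)$ is an injection into the pairs of distinct
numbers below $k$, and school division computes it with $O(\ell^2)$ gates. We
write $w_i$ for the $i$-th of the $\ell$ binary digits of a number $w<k$. The AF
has five parts.
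\begin{enumerate}
\item Each $a\in A$ attacks, and is attacked by, a new argument $\bar a$.
\item A circuit with inputs $A$ computes $(u,v)=\pi(\Gamma(M))$, where $M$ is
the set of accepted arguments in $A$.
\item There are table arguments $t_0,\dots,t_{k-1}$, and $t_w$ attacks $t_{w'}$
iff $(w,w')\in\pi(T)$.
\item For all digit positions $i,j$ and bits $\delta,\varepsilon$, a control
gate computes ``$u_i\neq\delta$ and $v_j\neq\varepsilon$''. It attacks every
$t_w$ with $w_i=\delta$ and $w_j=\varepsilon$.
\item For all $i$ and $\delta$, the gate $r_{i,\delta}$ is the NOR of all $t_w$
with $w_i=\delta$. Further gates compute the statement $o$ that $r_{i,v_i}$ is
true for some $i$. A last argument $z$ is attacked by itself and by $o$.
\end{enumerate}
There are $n+g+k+O(\ell^2)$ auxiliary arguments.

Fix $M\subseteq A$. We determine the stable extensions $S$ with $S\cap A=M$.
Condition \eqref{eq:stable} has exactly one such solution on parts 1, 2 and~4.
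In it, $t_w$ is attacked by an accepted control gate iff $w$ differs from $u$ in
some digit and from $v$ in some digit, that is, iff $w\notin\{u,v\}$. So no
table argument other than $t_u$ and $t_v$ can be in $S$.

If $t_v\in S$, then all $r_{i,v_i}$ are false and $o\notin S$. If $t_v\notin S$,
then $r_{i,v_i}$ is true for any $i$ with $u_i\neq v_i$, and $o\in S$. Moreover,
\eqref{eq:stable} holds for $z$ iff $z\notin S$ and $o\in S$. A stable extension
must therefore omit $t_v$. It then contains an attacker of $t_v$, which can only
be $t_u$. Thus $(u,v)\in\pi(T)$, that is, $\Gamma(M)\in T$, and $S$ is uniquely
determined.

Conversely, let $\Gamma(M)\in T$ and accept $t_u$ as the only table argument.
Then $t_u$ has no accepted attacker, $t_v$ is attacked by $t_u$, and every other
table argument is attacked by an accepted control gate. Evaluating part~5
accepts $o$ and rejects $z$, which gives a stable extension.
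\end{proof}

Note that the outcome does not depend on whether $t_v$ also attacks $t_u$. The
two directions of a pair can thus store independent bits.

The table will hold one bit for each exceptional interpretation. The next lemma
says that the position of this bit can be found with
$o(2^{n/2}n^{-1/4})=o(\sqrt{s_n})$ gates. The reason is that
Definition~\ref{def:sample} only inspects the sample within distance two of an
interpretation. The proof is in the Appendix.

\begin{lemma}\label{lem:decode}
Fix at most $2n$ apexes and a sample $P$ of size $O(2^nn^{-2/3}\log n)$. There
are a numbering of $E(P)$ by $0,\dots,|E(P)|-1$ and a circuit with
$O(2^{n/2}n^{-1/3}\log n)$ gates that, on input $M\subseteq A$, decides whether
$M\in W(P)$, decides whether $M\in E(P)$, and in the latter case outputs the
number of $M$.
\end{lemma}

\begin{theorem}\label{thm:staf}
$\gap_n(\ST\to\AF)=(1+o(1))\sqrt{s_n}$.
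\end{theorem}
\begin{proof}
Every family of sets of size $\lfloor n/2\rfloor$ is an antichain, so
$\capa_n(\ST)\geq s_n$. Proposition~\ref{prop:aflower} gives the lower bound.

Now let $X$ be an antichain, and let $K$ be the set of all supersets of members
of $X$. This is a single cone with apex $A$. Lemmas~\ref{lem:sample}
and~\ref{lem:eta} provide a sample $P$ for which $E=E(P)$ has size at most
$(1+o(1))\,s_n$. A member of $W(P)\setminus P_0$ properly contains a member of
$K$, and hence is not in the antichain $X$. From
$X\subseteq K\subseteq W(P)\cup F(P)$ we conclude that $X\subseteq E$.

Number $E$ as in Lemma~\ref{lem:decode}. Let $\Gamma(M)$ be the number of $M$ if
$M\in E$, and $|E|$ otherwise. This function has a circuit with $o(\sqrt{s_n})$
gates. For $T=\Gamma(X)$ we have $\Gamma^{-1}(T)=X$, and Lemma~\ref{lem:table}
with $\nu=|E|+2$ completes the proof.
\end{proof}

\subsection{Supported vs.\ stable semantics}

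It remains to express supported models by stable ones. When the target language
is that of AFs, the same method applies.

\begin{theorem}\label{thm:suaf}
We have
\begin{gather*}
(e^{-1/2}-o(1))\sqrt{b_n}\leq\gap_n(\BADFsu\to\AF)\leq(1+o(1))\sqrt{b_n},\\
2^{n/2}-n\leq\gap_n(\PL\to\AF)\leq2^{n/2}+O(n^2).
\end{gather*}
\end{theorem}
\begin{proof}
Both lower bounds follow from Proposition~\ref{prop:aflower}, the first by way
of Theorem~\ref{thm:count}.

For $X\in\Sigma_{\BADFsu}(A)$, take $P$ from Corollary~\ref{cor:description} and
number $E=E(P)$ as in Lemma~\ref{lem:decode}. For $M\in E$, let $\Gamma(M)$ be
the number of $M$. For $M\notin E$, let $\Gamma(M)$ be $|E|$ if $M\in W(P)$, and
$|E|+1$ otherwise. By the corollary, $\Gamma(M)$ determines whether $M\in X$, so
$X=\Gamma^{-1}(\Gamma(X))$. Since $\Gamma$ has a circuit with $o(\sqrt{b_n})$
gates, Lemma~\ref{lem:table} with $\nu=|E|+2$ gives the first upper bound.

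For arbitrary $X\subseteq2^A$, let $\Gamma$ read $M$ as a binary number. Then
Lemma~\ref{lem:table} applies with $\nu=2^n$ and $g=0$.
\end{proof}

For the other stable languages, the optimal number can be given for each
individual model set. As in the code of \citet{berger61}, we append a binary
counter that decreases along inclusions.

\begin{proposition}\label{prop:chain}
Let $\emptyset\neq X\subseteq2^A$, and let $\ell$ be the largest size of a
$\subseteq$-chain in $X$. The least number of auxiliary atoms with which $\ST$
realises $X$ is $\lceil\log\ell\rceil$.
\end{proposition}
\begin{proof}
Suppose that an antichain over $A\cup H$ projects onto $X$. The members of a
chain in $X$ must be extended by pairwise different subsets of $H$, so
$2^{|H|}\geq\ell$.

Conversely, let $|H|=\lceil\log\ell\rceil$. For $M\in X$, let $c(M)<\ell$ be the
largest size of a chain of proper supersets of $M$ in $X$. Let $H_M\subseteq H$
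represent $c(M)$ in binary. If $M\subsetneq N$ are in $X$, then $c(M)>c(N)$ and
so $H_M\not\subseteq H_N$. Hence $\{M\cup H_M\mid M\in X\}$ is an antichain.
\end{proof}

\begin{example}
\citet{strass14} separates the two top levels by
$\{\emptyset,\{x,y\},\{x,z\},\{y,z\}\}$. Here $\ell=2$, so one auxiliary atom
$h$ suffices. The construction yields the antichain
$\{\{h\},\{x,y\},\{x,z\},\{y,z\}\}$.
\end{example}

We can now state the quantitative form of the hierarchy, which is also shown in
Figure~\ref{fig:hierarchy}.

\begin{theorem}\label{thm:main}
The capacity of $\BADFsu$ is $\Theta(2^n\sqrt{\log n/n})$, and the six gaps in
the hierarchy \eqref{eq:hierarchy} satisfy
\begin{gather*}
\gap_n(\ST\to\AF)\sim2^{n/2}\left(\frac{2}{\pi n}\right)^{1/4},\qquad
\gap_n(\BADFsu\to\AF)
=\Theta\!\left(2^{n/2}\left(\frac{\log n}{n}\right)^{1/4}\right),\\[2pt]
\gap_n(\PL\to\AF)=2^{n/2}\pm O(n^2),\\[2pt]
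\gap_n(\BADFsu\to\ST)=\gap_n(\PL\to\ST)=\lceil\log(n+1)\rceil,\\[2pt]
\tfrac12\log n-\tfrac12\log\log n-O(1)\leq\gap_n(\PL\to\BADFsu)
\leq\lceil\log(n+1)\rceil .
\end{gather*}
\end{theorem}
\begin{proof}
The capacity and the gaps towards $\AF$ are given by Theorems~\ref{thm:count},
\ref{thm:staf} and~\ref{thm:suaf}. A chain in $2^A$ has at most $n+1$ members.
The set $2^A$ contains a chain of that size, and it is the model set of the BADF
with $C_a(M)=\tvt$ iff $a\in M$. So Proposition~\ref{prop:chain} gives both gaps
towards $\ST$. It also gives the upper bound in the last line, since $\BADFsu$
realises all antichains. The remaining lower bound is Theorem~\ref{thm:parity},
where we may assume $k\leq n$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\node (af) at (0,0) {$\AF$};
\node (st) at (0,1.3)
 {$\mathrm{BADF}^{\st}\cong\mathrm{ADF}^{\st}\cong\mathrm{LP}^{\st}$};
\node (sb) at (0,2.6) {$\BADFsu$};
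\node (pl) at (0,3.9) {$\mathrm{ADF}^{\su}\cong\mathrm{LP}^{\su}\cong\PL$};
\draw (af) -- node[right] {\small $(1+o(1))\sqrt{s_n}$} (st);
\draw (st) -- node[right] {\small $\lceil\log(n+1)\rceil$} (sb);
\draw (sb) -- node[right] {\small $\Theta(\log n)$} (pl);
\node[anchor=west] at (3.6,0) {at most $n^2$};
\node[anchor=west] at (3.6,1.3) {$\Theta(2^n/\sqrt n)$};
\node[anchor=west] at (3.6,2.6) {$\Theta(2^n\sqrt{\log n/n})$};
\node[anchor=west] at (3.6,3.9) {$2^n$};
\end{tikzpicture}
\caption{Distances in the hierarchy. Each edge shows the worst-case number of
auxiliary atoms that its lower end needs to express its upper end. The right
column shows the capacities.}
\label{fig:hierarchy}
\end{figure}

\section{Discussion}

The three steps of the hierarchy turn out to be of very different sizes. Over a
fixed vocabulary, each level realises a vanishing fraction of the model sets of
the next. But logarithmically many auxiliary atoms remove all differences among
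the upper three levels, and enlarge the space of interpretations by a factor of
at most $2n$. AFs need exponentially many auxiliary arguments even to reach the
level directly above them.

These are worst-case statements about the size of the vocabulary, with no limit
on the size of the knowledge base being expressed. They are therefore compatible
with translations that are polynomial in the size of their input. Likewise, the
realisations of Proposition~\ref{prop:chain} have few atoms but may need many
rules.

We have not determined all leading constants. The bounds on the capacity of
$\BADFsu$ differ by a factor of $e$, and those on $\gap_n(\BADFsu\to\AF)$ by a
factor of $\sqrt e$. The bounds on $\gap_n(\PL\to\BADFsu)$ differ by a factor of
$2+o(1)$. In particular, we leave open whether BADFs need substantially fewer
auxiliary atoms in the worst case under supported than under stable semantics.
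Finally, capacities and gaps can be defined in the same way for three-valued
semantics, where the results of \citet{linsbichler16} provide the qualitative
starting point.

\appendix
\section*{Appendix}

We first recall how a circuit reads from a fixed string. This is the standard
construction for unbounded fan-in \citep[cf.][]{dancik96}, with several outputs.

\begin{lemma}\label{lem:window}
For each bit string of length $\lambda$ and each $w\geq1$, there is a circuit
with $O(\sqrt\lambda+w^2)$ gates that, given a position in binary, outputs the
$w$ bits starting there. Bits beyond the end are read as zeros.
\end{lemma}
\begin{proof}
Round $w$ up to a power of two. Pad the string with zeros to length $h^2$, where
$h$ is the least power of two with $h\geq\max\{\sqrt\lambda,w\}$. Split the
digits of a position so that it reads $xh+yw+z$ with $x<h$, $y<h/w$ and $z<w$.
Use one AND gate for each possible value of $x$, and one for each possible value
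of $y$, to test for that value.

For each $y_0<h/w$ and $i<2w$, take the OR of the tests $x=x_0$ over all $x_0$
such that bit $x_0h+y_0w+i$ of the string is $1$, and conjoin it with the test
$y=y_0$. This takes $4h$ gates. For each $i$, the OR of these conjunctions over
all $y_0$ is bit $xh+yw+i$. A shift by $z$, which takes $O(w^2)$ gates, produces
the output.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Write $E=E(P)$. Let $d$ be a constant to be fixed below, and let $n$ be large.
Partition $A$ into blocks $A_1,\dots,A_d$ of size $\lfloor n/d\rfloor$ or
$\lceil n/d\rceil$. For $B\subseteq A$, the \emph{$B$-cube} of $M$ is
$Q_B(M)=\{N\mid N\sd M\subseteq B\}$. Number $E$ lexicographically, with the
atoms of $A_1$ least significant. The number of $M\in E$ is then the number of
its predecessors in $E\cap Q_{A_1}(M)$ plus an offset that depends only on
$M\setminus A_1$. We store all offsets in a string of length
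$(n+1)2^{n-|A_1|}$.

By Definition~\ref{def:sample}, membership of $N$ in $W(P)$ and in $E$ depends
only on the apexes and on the pairs $(N',j)\in P$ with $|N\sd N'|\leq2$. If
$N\in Q_{A_1}(M)$, each such $N'$ lies in $Q_B(M)$ for one of the at most $d^2$
sets $B=A_1\cup A_i\cup A_{i'}$. It thus suffices to recover the sample on these
cubes.

Fix such a set $B$. Order each $B$-cube lexicographically and cut it into runs
of $2^{\lceil\log n\rceil}$ interpretations. Encode a run by listing the pairs
$(N',j)\in P$ with $N'$ in the run, followed by a bit $0$. Each pair is written
as a bit $1$, the position of $N'$ in the run, and the index $j$, in fields of
fixed length $O(\log n)$. Concatenating these codes, cube by cube, gives a
string of length
\[
O(2^n/n+|P|\log n)=O(2^nn^{-2/3}\log^2n).
\]
The code of one cube has length at most $w=n^22^{3\lceil n/d\rceil}$, and its
end can be recognised by counting runs. A second string, of length
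$O(n2^{n-|B|})$, lists the starting positions of the cubes in fields of equal
length.

On input $M$, the circuit uses Lemma~\ref{lem:window} to read the offset. For
each $B$, it reads the starting position of $Q_B(M)$ and then $w$ bits from that
position. The required outputs can be computed from these data, $M$, the blocks
and the apexes in time polynomial in $d^2w$: decode the pairs, test each member
of $Q_{A_1}(M)$ according to Definition~\ref{def:sample}, and count. The degree
of the polynomial does not depend on $d$. By the usual simulation of algorithms
by circuits, this computation takes $O(2^{cn/d})$ gates for an absolute constant
$c$. We take $c$ large enough that this bound also covers the address
arithmetic and the terms $O(w^2)$ from Lemma~\ref{lem:window}, and fix
$d\geq4c$. The total number of gates is then
\[
O\bigl(2^{n/2}n^{-1/3}\log n\bigr)
+O\Bigl(\sqrt{n\,2^{\,n-\lfloor n/d\rfloor}}\Bigr)+O\bigl(2^{n/4}\bigr)
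=O\bigl(2^{n/2}n^{-1/3}\log n\bigr).\qedhere
\]
\end{proof}

\end{document}
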